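# MULTISCALE ERROR FEEDBACK FOR ACCELERATED DISTRIBUTED OPTIMIZATION: AVERAGING THE COST OF POINTWISE CONTRACTIVE COMPRESSION ACROSS WORKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best known accelerated methods for stochastic optimization with a $\delta$-contractive compressor lose a factor $1/\delta$ in the accelerated term, however many workers participate. Unbiased compression errors do average across workers, but they amplify gradient noise. We introduce **EC-HAM**, an error-compensated Hamiltonian method that obtains the averaging without the amplification. It applies to compressors that contract pointwise with $\delta\ge 1/(2d)$ in dimension $d$, including Top-$K$ and uniform quantization. It uses shared randomness, and each worker sends at most one compressed vector and $O(1)$ scalars per round. For smooth convex problems with $n$ heterogeneous workers, average smoothness and bounded variance, the factor $1/\delta$ improves to $\delta^{-1/2}+\delta^{-1}n^{-1/2}$. The statistical term is that of uncompressed training, and the only other cost is an additive $1/\delta$. If the Hessian is also Lipschitz, the factor $\delta^{-1/2}$ is removed, with success probability $3/4$. All bounds hold up to logarithmic factors. The proof uses conservation of phase-space volume to show that Gaussian compression errors, discarded on a dyadic schedule, do not accumulate in the momentum.

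## 1 INTRODUCTION

In data-parallel and federated training, $n$ workers and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ can sample gradients of $f_i$. Suppose that $f$ is convex and $L$-smooth, a minimizer lies within distance $D$ of the starting point, and each sample has variance at most $\sigma^2$. With exact communication, accuracy $\varepsilon$ takes $O(S+T_\sigma)$ rounds (Lan, 2012), where

$$S:=\sqrt{\frac{LD^2}{\varepsilon}},\qquad T_\sigma:=\frac{\sigma^2D^2}{n\varepsilon^2}.$$

To reduce traffic, workers pass their messages through a $\delta$-contractive compressor. Error feedback corrects the resulting bias (Seide et al., 2014; Stich et al., 2018), and compressing gradient differences handles heterogeneous data (Richtárik et al., 2021; Mishchenko et al., 2025).

Combining these tools with acceleration has been expensive. ADEF does so with two compressed messages per round (Gao et al., 2026). EC-NAG (Anonymous, 2026), the starting point of this work, needs only one, because its feedback makes the momentum-weighted errors telescope. For small $\delta$ and comparable local and global smoothness, its bound is $O(S/\delta^2+nT_\sigma/\delta^4)$. Its authors ask whether compression noise can benefit from worker averaging, and whether exact initialization can be avoided. NEOLITHIC repeats the compression between updates and needs $\widetilde O(S/\delta+T_\sigma)$ rounds. This is nearly optimal for linear-span methods against worst-case randomized compressors (He et al., 2023a). In none of these bounds does the accelerated term improve with $n$.

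Independent unbiased compressors behave differently. For exact gradients and relative variance $\omega\approx1/\delta$, ADIANA reduces the slowdown to $1+\omega/\sqrt n$ (Li et al., 2020; He et al., 2023b). However, such a compressor also multiplies the sampling noise. If a worker averages $b$ samples and spends $b$ rounds describing the average, the server sees sampling variance of order $\frac{\sigma^2}{nb}(1+\frac1{\delta b})$. Accelerated SGD then incurs a mixed term $\sqrt{ST_\sigma/\delta}$. Tyurin et al. (2024) show that an analogous term is unavoidable for zero-respecting nonconvex methods under random sparsification.

The closest result in aim is that of Iosub & Levy (2026), who confine unbiased compression to lower-order terms that shrink with $n$. Their rate is not accelerated, and it requires smooth individual samples that can be evaluated at two points.

We show that worker averaging, acceleration and statistical efficiency are compatible under the ordinary bounded-variance oracle. Assume a pointwise contractive compressor with $\delta\ge1/(2d)$, shared randomness, $O(1)$ extra scalars per round, and an average-smoothness constant of order $L$. Then EC-HAM needs

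$$\widetilde O\Big(\frac S{\sqrt\delta}+T_\sigma+\frac1\delta+\frac{S}{\delta\sqrt n}\Big)$$

rounds in expectation, with no uncompressed initialization. If the Hessian of $f$ is $O(L/D)$-Lipschitz, the first term becomes $S$, with success probability $3/4$. In that case, once $n\ge S^2$, compression costs only an additive $\widetilde O(1/\delta)$ rounds, apart from logarithmic factors.

The method applies the telescoping idea of EC-NAG at every dyadic time scale at once. The compression errors are far too large to be bounded one at a time and summed. We instead make them exactly Gaussian and compare the energy they inject with the energy removed when they are discarded.

Several ingredients are borrowed. Dyadic aggregation comes from private counting (Dwork et al., 2010; Chan et al., 2011). Random rotations and prescribed error laws appear in Vargaftik et al. (2021) and Hegazy et al. (2024). The integrator is due to Verlet (1967), Gaussian momentum refreshment to Andersen (1980), and the change of measure follows Jarzynski (1997). Lucas et al. (2019) sum several momentum buffers, and Wang et al. (2026) optimize by averaging Hamiltonian trajectories. Our outer loop is an inexact accelerated proximal method (Güler, 1992; Monteiro & Svaiter, 2013).

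Section 2 constructs the method, Section 3 states the theorem, Section 4 discusses communication cost, and Section 5 concludes. The appendices contain the proofs.

## 2 PROPOSED MULTISCALE ERROR FEEDBACK

We first turn the compressor into a Gaussian channel, and then design dynamics that tolerate this channel.

The basic operation is *residual compression* (Huang et al., 2022). To describe $u$, a worker sets $r_0=u$, and in successive rounds sends $\mathcal C(r_m)$ and updates $r_{m+1}=r_m-\mathcal C(r_m)$. After $m$ rounds the server knows $u-r_m$, and

$$\|r_m\|^2\le e^{-\delta m}\|u\|^2.\tag{2}$$

Appendix A builds a *Gaussian link* from this operation. Given worker inputs $u^i$ and a variance $\theta$, the link delivers exactly

$$\frac1n\sum_i u^i+e,\qquad e\sim\mathcal N(0,\theta I).\tag{3}$$

Its cost is governed by the signal-to-noise ratio $\rho=\sum_i\|u^i\|^2/(n^2d\theta)$. The benefit of many workers enters through this ratio.

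The method runs in epochs. Each epoch works on

$$F(x)=f(x)+\frac\lambda2\|x-c\|^2.$$

Given a depth $k$ and an energy level $\Gamma>0$, set

$$N=2^{k-1},\qquad\gamma=\frac1{200k},\qquad h=\frac8{N\sqrt\lambda},\qquad\theta=\frac{\gamma^2\Gamma}{kd}.\tag{4}$$

In step $t$, every worker draws one sample at $x_t$ and another at $x_{t+1}$. Averaging over workers and adding the gradient of the regularizer gives stochastic gradients $g_t^-$ and $g_t^+$ of $F$. Put $g_t=(g_t^-+g_t^+)/2$. The server never sees these vectors directly.

For a linear combination $s$ of these gradients, $\operatorname{Link}(s)$ denotes the following operation. Worker $i$ subtracts an anchor $b^i$, known to the server, from each of its samples. It feeds the same linear combination of these differences into (3). The server adds back the anchors and the regularizer, and obtains $s+e$. If all coefficients are zero, the server draws $e$ itself.

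Write $[t]_m=2^m\lfloor t/2^m\rfloor$. The server keeps registers $z^0,\dots,z^{k-1}$. Whenever $2^m$ divides $t$, it overwrites register $m$ with a noisy copy of

$$s_t^m=-(k-1-m)\,h\sum_{q=[t]_{m+1}}^{t-1}g_q-\mathbf 1\{m=0\}\,\frac{kh}2\,g_t^-.\tag{5}$$

**Algorithm 1: One epoch of EC-HAM**

**Input:** start $y$, center $c$, and $\lambda,\Gamma,k$.

1. Worker $i$ averages $N$ samples at $y$. It sends the average by residual compression until the squared residual is at most $\lambda\Gamma$. The reconstruction is $b^i$.
2. The server draws and broadcasts $x_0\sim\mathcal N(y,h^2\theta I)$.
3. For $t=0,\dots,N-1$:
   - Workers sample at $x_t$.
   - For every $m\le k-1$ with $2^m\mid t$, set $z^m\leftarrow\operatorname{Link}(s_t^m)$.
   - The server broadcasts $x_{t+1}=x_t+h\sum_m z^m$.
   - Workers sample at $x_{t+1}$.
4. Output $\bar x=\frac1{2N}\sum_{t<N}(x_t+x_{t+1})$ and $x^+=\bar x-\frac1{\lambda Nh}\operatorname{Link}\big(h\sum_{t<N}g_t\big)$.

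The coefficients in (5) are chosen to produce the following identity. Let $e_t^m$ be the error of the call that writes register $m$ at step $t$. Define the *virtual buffers*

$$w_t^j=e^j_{[t]_j}-h\sum_{q=[t]_j}^{t-1}g_q,\qquad 0\le j<k.\tag{6}$$

At step $t$, register $m$ contains the gradients with $[t]_{m+1}\le q<[t]_m$, with weight $k-1-m$. These gradients occur in exactly the $k-1-m$ buffers with $j>m$. Hence

$$v_t:=\sum_m z^m=\sum_{j=0}^{k-1}\Big(w_t^j-\frac h2g_t^-\Big).\tag{7}$$

The iterates therefore follow a Verlet scheme with $k$ momentum buffers. All buffers receive the *uncompressed* stochastic gradient. The only effect of compression is that buffer $j$ is replaced by a fresh Gaussian vector every $2^j$ steps.

## 3 THEORETICAL CONVERGENCE RESULTS

In one round, a worker makes at most one oracle call, at a point broadcast by the server. It sends at most one compressed vector and $O(1)$ real scalars. Broadcast is not charged. Each worker shares an independent source of randomness with the server.

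**(A1) Objective class.** The function $f$ is convex and $L$-smooth. It has a minimizer $x^*$ with $\|x_{\rm in}-x^*\|\le D$, where $x_{\rm in}$ is the initial point. Write $f^*=f(x^*)$.

**(A2) Average smoothness.** Each $f_i$ is differentiable. With $\beta_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$,

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\ell\,\beta_f(x,y)\qquad\text{for all }x,y.$$

**(A3) Stochastic gradients.** The oracles are measurable and unbiased, with variance at most $\sigma^2$. Their seeds are independent across workers and calls.

**(A4) Compressor model.** We have $d\ge2$ and $1/(2d)\le\delta\le1$. The map $\mathcal C$ is measurable, and $\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$ for every $u$.

**(A5) Lipschitz Hessian, used only in part (b).** The Hessian $\nabla^2f$ exists and is $L_2$-Lipschitz in operator norm.

Assumptions (A1)–(A3) are those of EC-NAG. Assumption (A4) is stronger than contraction in expectation.

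Let $\zeta_*^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. The notation $\widetilde O$ hides a fixed power of

$$\log\Big(2+n+\frac{(L+\ell)D^2+(\sigma+\zeta_*)D}{\varepsilon}\Big),$$

with $L_2D^3/\varepsilon$ added inside the logarithm in part (b).

**Theorem 1 (Round complexity of EC-HAM).** *Assume (A1)–(A4), and let $0<\varepsilon\le LD^2$.*

*(a) Schedule A below returns $\hat x$ with $\mathbb E f(\hat x)-f^*\le\varepsilon$. Its expected number of rounds is*

$$\widetilde O\left(\sqrt{\frac{LD^2}{\delta\varepsilon}}+\frac{\sigma^2D^2}{n\varepsilon^2}+\frac1\delta+\frac1\delta\sqrt{\frac{\ell D^2}{n\varepsilon}}\right).\tag{8}$$

*(b) Assume also (A5). With probability at least $3/4$, Schedule B returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$, and its number of rounds is*

$$\widetilde O\left(\sqrt{\frac{LD^2+L_2D^3}{\varepsilon}}+\frac{\sigma^2D^2}{n\varepsilon^2}+\frac1\delta+\frac1\delta\sqrt{\frac{\ell D^2}{n\varepsilon}}\right).\tag{9}$$

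In a *chain* of epochs, the first starts at the center and each later one starts at the preceding output $\bar x$.

**Schedule A.** Set

$$M=\Big\lceil\sqrt{\delta LD^2/\varepsilon}\Big\rceil,\qquad\lambda=\frac{\varepsilon M^2}{4D^2},\qquad\Gamma_j=10LD^2(1-5\gamma)^j.$$

Let $J$ be the first index with $\Gamma_J\le\varepsilon/(48kM)$. Start from $y_0=a_0=x_{\rm in}$. For $r=0,\dots,M-1$, put $\alpha_r=2/(r+2)$ and $c_r=(1-\alpha_r)y_r+\alpha_ra_r$. Run a chain with center $c_r$ and levels $\Gamma_0,\dots,\Gamma_J$. From its last epoch set

$$y_{r+1}=\bar x,\qquad a_{r+1}=a_r+(x^+-c_r)/\alpha_r.$$

Return $y_M$.

**Schedule B.** Set $\Gamma_j=LD^2(1-5\gamma)^j$ and $\lambda_j=\Gamma_j/D^2$. Let $J$ be the first index with $\Gamma_J\le\varepsilon/18$. Run one chain with center $x_{\rm in}$ and parameters $(\lambda_j,\Gamma_j)$ for $j<J$. Return the last $\bar x$.

In both schedules, $k$ is the smallest depth for which every epoch satisfies

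$$kh^2(L+\lambda)\le\gamma,\qquad kNh^2\frac{\sigma^2}n\le\gamma\Gamma,\qquad kNh^2\Lambda\le\gamma.\tag{10}$$

Here $\Lambda=L$ and $V=\infty$ in Schedule A. In Schedule B, $\Lambda=2L_2h\sqrt{kV}$ with $V=36J\Gamma$. The threshold $V$ reappears in the analysis.

No term in (8) or (9) contains both $\sigma$ and $\delta$, except through logarithms. Heterogeneity at the optimum also enters only through a logarithm.

## 4 COMMUNICATION COST AND DISCUSSION

Top-$K$ satisfies (A4) with $\delta=K/d$. The uniform quantizer used by EC-NAG has $\delta=1-d4^{-R}$ at integer rate $R$. This is at least $1/(d+1)$ whenever it is positive, so that quantizer is covered too.

**Corollary 1.** *Assume (A1)–(A3), (A5), $d\ge2$, $\varepsilon\le LD^2$, $L_2D=O(L)$ and $n\ge\ell D^2/\varepsilon$. Let $T_0=S+T_\sigma$, and use Top-$K$ with $K=\lceil d/T_0\rceil$. With probability at least $3/4$, EC-HAM reaches accuracy $\varepsilon$ in $\widetilde O(T_0)$ rounds, and each worker sends $\widetilde O(d+T_0)$ numbers in total.*

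*Proof.* Since $\delta\ge1/T_0$, every term of (9) is $O(T_0)$. Each round carries $O(1+d/T_0)$ numbers per worker. ∎

When $d\ge T_0$, a worker's uplink over the entire run thus amounts to polylogarithmically many dense vectors.

The table compares upper bounds, without logarithms, for $\ell\asymp L$ and $\delta=1/S$.

| Method | $n=S$, $T_\sigma=S^{3/2}$ | $n=S^2$, $T_\sigma=S$, $L_2D\lesssim L$ |
|---|---|---|
| Uncompressed accelerated SGD | $S^{3/2}$ | $S$ |
| EC-NAG | $S^{13/2}$ | $S^7$ |
| NEOLITHIC | $S^2$ | $S^2$ |
| Mixed term of batched unbiased compression | $S^{7/4}$ | $S^{3/2}$ |
| EC-HAM | $S^{3/2}$ | $S$ |

There is no conflict with the $\Omega(S/\delta)$ bound of He et al. (2023a). Their compressors contract only in expectation, and their algorithm class excludes random rotations.

For $\ell\asymp L$, the last term of (8) and (9) has the order of the lower bound of He et al. (2023b) for independent unbiased compressors. That bound concerns linear-span methods. We do not prove that the term is necessary in our model.

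## 5 CONCLUSION AND FUTURE DIRECTIONS

For pointwise contractive compressors and shared randomness, the cost of compression in accelerated stochastic optimization can be averaged across workers. The statistical term is preserved up to logarithms, and no exact initialization is needed. This answers the two questions of Anonymous (2026) for this compressor class, which contains both examples named there.

The main remaining question is whether the factor $\delta^{-1/2}$ in (8) can be removed without (A5). For $\ell\asymp L$, it matters only when $n>1/\delta$. In that range, methods designed for exact gradients and unbiased compression can be faster when $\sigma=0$. Our result is theoretical: the logarithmic factors are large, and dense random rotations are expensive. A practical version would need improvements in both.

## REFERENCES

H. C. Andersen. Molecular dynamics simulations at constant pressure and/or temperature. *J. Chem. Phys.*, 1980.

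Anonymous. Error feedback for accelerated distributed optimization with single compressed uplink. Submission to ICLR 2027, 2026.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

Y. Gao, A. Rodomanov, J. Rack, and S. Stich. Accelerated distributed optimization with compression and error feedback. *AISTATS*, 2026.

O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023a.

Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023b.

M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. Compression with exact error distribution for federated learning. *AISTATS*, 2024.

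X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

R. Iosub and K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.

C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.

G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

Z. Li, D. Kovalev, X. Qian, and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. *Optim. Methods Softw.*, 2025.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

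P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. *NeurIPS*, 2024.

S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

L. Verlet. Computer "experiments" on classical fluids. I. *Phys. Rev.*, 1967.

X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.

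## A CONSTRUCTION OF THE GAUSSIAN LINK

Throughout the appendices, $C$ denotes a universal constant that may change from line to line.

**Lemma 1 (Gaussian link).** *Assume (A4). For any inputs $u^1,\dots,u^n$ and any $\theta>0$, the channel (3) can be realized exactly. With $\rho=\sum_i\|u^i\|^2/(n^2d\theta)$, the expected number of rounds is at most*

$$C\log(2n)+\frac{11}\delta\log(1+\rho).$$

*Proof.* **Step 1: The protocol.** Workers report their norms, and the server broadcasts $\rho$. If $\rho=0$, the server draws $e$ itself. Otherwise a worker with zero input contributes zero, and a worker with input $u\ne0$ proceeds as follows.

It privately draws $\xi\sim\mathcal N(0,I)$ and forms

$$Y=u+\frac{\|u\|}{\sqrt{\rho d}}\,\xi.$$

Let $\psi$ be the angle between $Y$ and $u$. Almost surely, $0<\sin\psi<1$.

Shared randomness provides a Haar orthogonal matrix $O$ and an independent standard Gaussian vector $\omega$. The worker applies residual compression to $Ou$ until the residual has norm at most $\|u\|\sin\psi$. After undoing the rotation, both parties know a vector $q\ne0$ with $\|q-u\|\le\|u\|\sin\psi$.

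The projection of $u$ onto the plane spanned by $q$ and $\omega$ therefore has norm at least $\|u\||\cos\psi|$. Consequently, this plane contains a vector $\hat Y=aq+b\omega$ with

$$\|\hat Y\|=\|Y\|,\qquad\langle\hat Y,u\rangle=\langle Y,u\rangle.\tag{11}$$

There are at most two such pairs $(a,b)$, and the worker sends the lexicographically first. The server averages the vectors $\hat Y$ over all $n$ workers.

**Step 2: The output law.** Let $Q$ be orthogonal with $Qu=u$. Replacing $(O,\omega)$ by $(OQ^\top,Q\omega)$ preserves their law and leaves the compressed messages unchanged. It maps $(q,\omega)$ to $(Qq,Q\omega)$. The pair $(a,b)$ is unchanged, because (11) involves only inner products. Thus the law of $\hat Y$ is invariant under every such $Q$.

The same is true of $Y$. An invariant law is determined by the joint law of the norm and the inner product with $u$. By (11), $\hat Y$ and $Y$ have the same law. The workers are independent, so the average has error variance $n^{-2}\sum_i\|u^i\|^2/(\rho d)=\theta$ per coordinate.

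**Step 3: The number of rounds.** By (2), worker $i$ sends at most $1+\delta^{-1}\log(1+\cot^2\psi_i)$ compressed vectors. Moreover,

$$\cot^2\psi_i=\frac{(\sqrt{\rho d}+G_i)^2}{X_i},$$

where $G_i$ is standard normal and $X_i\sim\chi^2_{d-1}$. Put $A=2\rho+\frac2d\max_iG_i^2$ and $B=\max_i d/X_i$. Then

$$\max_i\log(1+\cot^2\psi_i)\le\log(1+AB)\le11\log(1+\rho)+\frac{4e}d\max_iG_i^2+\log_+\frac B{2e}.$$

We have $\mathbb E\max_iG_i^2\le C\log(2n)$. The Chernoff bound $\mathbb P(\chi_\nu^2\le\nu x)\le(ex)^{\nu/2}$ for $x\le1$, with $\nu=d-1\ge d/2$, gives

$$\mathbb P\Big(\log\frac B{2e}\ge r\Big)\le ne^{-rd/4}\qquad(r\ge0).$$

The last two terms therefore have expectation at most $C\log(2n)/d$. Since $\delta d\ge1/2$, the lemma follows. ∎

**Remark (Finite precision).** The scalars need only logarithmically many bits if guarantees in probability suffice. Run the link at variance $\theta/2$ and let the server add the other half of the noise. Replace each nonzero reported norm, also in the definitions of $\rho$ and $Y$, by its least upper bound of the form $2^j\sqrt\theta$ with $j\ge0$. The output law is still exact, and the round bound changes only by constants.

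Next, round the two coordinates of $\hat Y$, in an orthonormal basis of the plane, to multiples of $\epsilon_0\sqrt\theta$. Because of the server's noise, this changes each call by at most $\epsilon_0$ in total variation. Take $\epsilon_0$ to be a small constant divided by the number of calls. The magnitudes involved have polynomially bounded second moments by (21), on the events used there. Markov's inequality then bounds the word length by a logarithm of the parameters, now including $d$, at a small constant loss in success probability.

## B PROBABILITY SPACE AND FILTRATION

Fix an epoch and condition on everything before it. Each link call uses fresh randomness. By Lemma 1, its error is $\mathcal N(0,\theta I)$ conditionally on $x_0$, all earlier errors, and all oracle seeds, including future ones. Hence the errors are i.i.d. and independent of $x_0$ and of the whole seed sequence. The iterates are functions of these variables alone. They do not depend on the anchors or on the duration of the calls.

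Let $\mathcal F_t$ be generated by $x_0$, the errors of steps $0,\dots,t$, and the seeds of steps $0,\dots,t-1$. Then $x_t$ and $w_t^j$ are $\mathcal F_t$-measurable. Each of $g_t^-$ and $g_t^+$ is unbiased given $\mathcal F_t$ and any earlier sample of the same step, with variance at most $\sigma^2/n$.

By (6) and (7), a step has the form

$$m_t^j=w_t^j-\frac h2g_t^-,\qquad x_{t+1}=x_t+h\sum_jm_t^j,\qquad\tilde w_{t+1}^j=m_t^j-\frac h2g_t^+.\tag{12}$$

If $2^j\mid t+1$ and $t+1<N$, then $\tilde w_{t+1}^j$ is *discarded* and $w_{t+1}^j=e_{t+1}^j$. Otherwise $w_{t+1}^j=\tilde w_{t+1}^j$; we use this as the definition of $w_N^j$. Buffer $k-1$ is never discarded. All second moments are finite because $\nabla F$ is Lipschitz.

## C CONVERGENCE ANALYSIS FOR EC-HAM

### C.1 Analysis of one epoch

Let $p$ minimize $F$. Define

$$U(x)=F(x)-F(p),\qquad\mathcal K_t=\frac12\sum_j\|w_t^j\|^2,\qquad H_t=U(x_t)+\mathcal K_t.$$

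We repeatedly use $U(x)\ge\frac\lambda2\|x-p\|^2$ and $\|\nabla F(x)\|^2\le2(L+\lambda)U(x)$.

Let $\tau$ be the first $t<N$ with $H_t>V$, and let $\tau=N$ if there is none. Call the epoch *calm* if $\tau=N$. The algorithm does not need to detect this event. Put

$$\bar H=\max_{t\le N}\mathbb EH_{t\wedge\tau}.$$

**Lemma 2 (One epoch).** *Fix $y$ and $c$, and assume (A1), (A3), (A4) and (10). Here either $(V,\Lambda)=(\infty,L)$, or (A5) holds, $V<\infty$ and $\Lambda=2L_2h\sqrt{kV}$. Then*

$$\bar H\le\frac{U(y)+3\gamma\Gamma}{1-6\gamma}\le2U(y)+\Gamma,\tag{13}$$

$$\mathbb E\big[U(\bar x)\mathbf 1\{\tau=N\}\big]\le(1-14\gamma)U(y)+4\gamma\Gamma.\tag{14}$$

*If $V=\infty$, then for every fixed $u$,*

$$\mathbb E\Big[F(\bar x)+\frac\lambda2\|u-x^+\|^2\Big]\le F(u)+12k\big(U(y)+\Gamma\big).\tag{15}$$

*Proof.* **Step 1: The net energy injected by compression.** Let

$$Q_t=\frac12\sum\big(\|e_q^j\|^2-\|\tilde w_q^j\|^2\big),$$

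where the sum runs over all replacements at times $1\le q\le t$.

Condition on all oracle seeds. Each of the three updates in (12) adds to one block of variables a measurable function of the remaining variables. It is therefore a bijection that preserves Lebesgue measure. A replacement swaps two blocks. Hence the map

$$(x_0,\ w_0,\ \text{later errors up to time }t)\longmapsto(x_t,\ w_t,\ \text{buffers discarded up to time }t)$$

is a measure-preserving bijection.

Let $\pi$ be the Gaussian density of its input. On the output space, let $\pi'$ be the product density with the following factors:

- $\mathcal N(p,\frac\theta{\gamma\lambda}I)$ for $x_t$;
- $\mathcal N(0,\frac\theta\gamma I)$ for each current buffer;
- $\mathcal N(0,\theta I)$ for each discarded buffer.

Set $Z_t=\log\pi'(\text{output})-\log\pi(\text{input})$. Changing variables gives $\mathbb Ee^{Z_t}=1$. By Jensen's inequality,

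$$\mathbb E\max_{t\le N}Z_t\le\log(N+1)\le k.$$

In $Z_t$, the normalizing constants of the discarded buffers cancel those of the later errors. Explicitly,

$$\theta Z_t=\frac{\|x_0-y\|^2}{2h^2}+\mathcal K_0+Q_t-\gamma\Big(\frac\lambda2\|x_t-p\|^2+\mathcal K_t\Big)-\frac{\theta d}2\Big((k+1)\log\frac1\gamma+\log\frac1{\lambda h^2}\Big).$$

Since $1/(\lambda h^2)=N^2/64$, this gives the pathwise bound

$$\mathcal K_0+Q_t\le\theta Z_t+\gamma H_t+\theta dk\Big(1+\log\frac1\gamma\Big).$$

Now use $\theta dk=\gamma^2\Gamma$ and $\gamma(2+\log\frac1\gamma)\le1$ to obtain

$$\mathbb E[\mathcal K_0+Q_{t\wedge\tau}]\le\gamma\bar H+\gamma\Gamma.\tag{16}$$

This is the central estimate. An epoch injects about $2N$ errors, but their net energy is only of order $\theta dk\log(1/\gamma)$, apart from the term $\gamma\bar H$.

**Step 2: The integration error.** Let

$$R_t=F(x_{t+1})-F(x_t)-\frac h2\langle v_t,\nabla F(x_t)+\nabla F(x_{t+1})\rangle.$$

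The regularizer contributes nothing to $R_t$, so $R_t=\frac12\big(\beta_f(x_t,x_{t+1})-\beta_f(x_{t+1},x_t)\big)$. With $r=h\|v_t\|$, this gives $|R_t|\le Lr^2/4$. Under (A5), the trapezoid rule also gives $|R_t|\le L_2r^3/12$.

Write $\xi_t=g_t^--\nabla F(x_t)$. Then $r\le2\max\{a,b\}$, where

$$a=h\Big\|\sum_jw_t^j-\frac{kh}2\nabla F(x_t)\Big\|\le2h\sqrt{kH_t},\qquad b=\frac{kh^2}2\|\xi_t\|.$$

The bound on $a$ uses the first condition in (10). On $\{t<\tau\}$, considering the cases $a\ge b$ and $a<b$ gives

$$|R_t|\le\Lambda a^2+Lb^2\le4kh^2\Lambda H_t+\frac{kh^2}4\|\xi_t\|^2.$$

From (12),

$$\frac12\sum_j\|\tilde w_{t+1}^j\|^2-\mathcal K_t=-h\langle v_t,g_t\rangle+\frac{kh^2}8\big(\|g_t^+\|^2-\|g_t^-\|^2\big).$$

Put $P_t=\frac{kh^2}8\|\nabla F(x_t)\|^2$, so that $0\le P_t\le\gamma H_t$. Let $\Delta_t$ be the change in $H-P$ during step $t$, before any replacement.

The vector $v_t$ depends on $\xi_t$ only through the summand $-\frac{kh}2\xi_t$. The noise in $g_t^+$ has mean zero given $v_t$. Hence, on $\{t<\tau\}$,

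$$\mathbb E[\Delta_t\mid\mathcal F_t]\le\mathbb E[R_t\mid\mathcal F_t]+\frac38kh^2\frac{\sigma^2}n\le4kh^2\Lambda H_t+kh^2\frac{\sigma^2}n.\tag{17}$$

**Step 3: The energy bound.** Summing all changes gives

$$H_{t\wedge\tau}\le P_{t\wedge\tau}+U(x_0)+\mathcal K_0+Q_{t\wedge\tau}+\sum_{q<t\wedge\tau}\Delta_q.$$

Smoothness gives $\mathbb EU(x_0)\le U(y)+\frac12(L+\lambda)h^2\theta d\le U(y)+\gamma\Gamma$. By (10) and (17), the last sum has expectation at most $4\gamma\bar H+\gamma\Gamma$. Together with (16), this yields

$$\bar H\le U(y)+3\gamma\Gamma+6\gamma\bar H,$$

which proves (13).

**Step 4: Contraction of the average.** Define

$$I_t=\langle w_t^{k-1},x_t-p\rangle,\qquad W_t=\frac12\langle g_t^-,x_t-p\rangle+\frac12\langle g_t^+,x_{t+1}-p\rangle.$$

Young's inequality gives $|I_t|\le H_t/\sqrt\lambda$. Since buffer $k-1$ is never discarded, (12) gives

$$W_t=\frac{I_t-I_{t+1}}h+\langle m_t^{k-1},v_t\rangle.$$

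The last term is at most

$$k\sum_j\|m_t^j\|^2\le4k\mathcal K_t+\frac{k^2h^2}2\|g_t^-\|^2.$$

The first condition in (10) implies $N\ge16k$. Using (10) again, the conditional expectation of this bound is at most $4k\mathcal K_t+H_t/8+\gamma\Gamma$. Since $Nh\sqrt\lambda=8$, summation gives

$$\frac1N\mathbb E\sum_{t<\tau}W_t\le\frac38\bar H+\frac{4k}N\mathbb E\sum_{t<\tau}\mathcal K_t+\gamma\Gamma.\tag{18}$$

Let $A=\frac1{2N}\mathbb E\sum_{t<\tau}\big(U(x_t)+U(x_{t+1})\big)$. By unbiasedness and convexity, the left side of (18) is at least $A$. Also, $\mathcal K_t=H_t-U(x_t)$ gives

$$\frac1N\mathbb E\sum_{t<\tau}\mathcal K_t\le\bar H-A+\frac{\bar H}{2N}.$$

Therefore $(4k+1)A\le(4k+\frac12)\bar H+\gamma\Gamma$, and so

$$A\le(1-20\gamma)\bar H+\gamma\Gamma.$$

By Jensen's inequality, the left side of (14) is at most $A$. Now (14) follows from (13) and $(1-20\gamma)/(1-6\gamma)\le1-14\gamma$.

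**Step 5: The three-point inequality.** Let $V=\infty$, so that $\tau=N$. Put

$$\bar W=\frac1N\sum_tW_t,\qquad\bar g=\frac1N\sum_tg_t=\frac{w_0^{k-1}-w_N^{k-1}}{Nh}.$$

Then $\mathbb E\|\bar g\|^2\le\lambda\bar H/8$. Average the strong-convexity inequalities at the $2N$ sampling points. Unbiasedness and Jensen's inequality give

$$F(u)\ge\mathbb E\Big[F(\bar x)+\frac\lambda2\|u-\bar x\|^2+\langle\bar g,u-p\rangle-\bar W\Big].$$

We have $x^+=\bar x-\lambda^{-1}(\bar g+e/(Nh))$, where $e$ is an independent link error. Expanding the square shows that the left side of (15) is at most

$$F(u)+\mathbb E\Big[\bar W+\langle\bar g,p-\bar x\rangle+\frac{\|\bar g\|^2}{2\lambda}\Big]+\frac{\theta d}{128}.$$

Here $\langle\bar g,p-\bar x\rangle\le\|\bar g\|^2/(2\lambda)+U(\bar x)$ and $\mathbb EU(\bar x)\le\bar H$. By (18), $\mathbb E\bar W\le(4k+\frac38)\bar H+\gamma\Gamma$. The excess over $F(u)$ is thus at most $6k\bar H+\Gamma$. Applying (13) proves (15). ∎

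### C.2 The number of rounds in one epoch

**Lemma 3 (Cost of an epoch).** *Assume (A2) and the hypotheses of Lemma 2, but let $y$ and $c$ be random. Let $\mathcal A$ be an event determined before the epoch, and suppose*

$$\mathbb E[U(y)\mathbf 1_{\mathcal A}]\le\Gamma,\qquad\mathbb Ef(c)-f^*\le10LD^2.$$

*Let $T$ be the number of rounds in the epoch, and put $G^2=\sigma^2+2\zeta_*^2+4\ell(\Gamma+10LD^2)$. Then*

$$\mathbb E\big[T\,\mathbf 1_{\mathcal A}\mathbf 1\{\tau=N\}\big]\le CN\log(2n)+\frac{Ck^6}\delta\Big(1+\sqrt{\frac\ell{n\lambda}}\Big)+\frac1\delta\log\Big(1+\frac{nG^2}{\lambda\Gamma}\Big).\tag{19}$$

*Proof.* All expectations in this proof include the factor $\mathbf 1_{\mathcal A}$.

**Step 1: Sampling and anchors.** The oracle calls take $3N$ rounds. Let $\hat b^i$ be the sample average at $y$. We have $f(y)\le U(y)+f(c)$. Thus (A2), applied at $x^*$, gives $\frac1n\sum_i\mathbb E\|\hat b^i\|^2\le G^2$.

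By (2), transmitting all anchors takes at most

$$1+\frac1\delta\log\Big(1+\frac{\sum_i\|\hat b^i\|^2}{\lambda\Gamma}\Big)$$

rounds. Jensen's inequality gives the last term of (19).

**Step 2: The signal in one call.** Since $\beta_f(p,x)\le U(x)$, assumption (A2) gives

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le4\ell\big(U(x)+U(y)\big).$$

Combining this with (13) and the accuracy of the anchors,

$$\frac1n\sum_i\mathbb E\big[\|\nabla f_i(x_t)-b^i\|^2\mathbf 1\{t\le\tau\}\big]\le B^2:=C\Big(\ell\Gamma+\frac{\sigma^2}N+\lambda\Gamma\Big).\tag{20}$$

Consider a call at time $t$, counting the final call as time $N$. Its input combines $\nu\le3N$ samples per worker, with deterministic coefficients of magnitude at most $kh$. All these samples were taken at points $x_q$ with $q\le t$. The sampling noises are orthogonal martingale differences, so

$$\frac1n\sum_i\mathbb E\big[\|u^i\|^2\mathbf 1\{t\le\tau\}\big]\le2k^2h^2(\nu\sigma^2+\nu^2B^2).$$

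The second condition in (10) implies $\sigma^2\le nN\lambda\Gamma$. Substituting (4) and (20) gives

$$\mathbb E\big[\rho\,\mathbf 1\{t\le\tau\}\big]\le Ck^5\Big(\frac\nu N+\frac{\nu^2}{N^2}\frac\ell{n\lambda}\Big).\tag{21}$$

**Step 3: Summing over scales.** The event $\{t\le\tau\}$ is determined before the call. Apply Lemma 1, Jensen's inequality, and $\log(1+a+b)\le a+\sqrt b$. On this event, the expected cost of the call is at most

$$C\log(2n)+\frac{Ck^5}\delta\,\frac\nu N\Big(1+\sqrt{\frac\ell{n\lambda}}\Big).$$

In (5), the combination is empty unless $m=0$ or $2^m$ is the largest power of two dividing $t$. There are therefore at most $2N+1$ nonempty calls. At each level, the sums in (5) use disjoint blocks, so $\sum\nu\le5kN$ over all calls. Summing the costs proves (19). ∎

### C.3 Proof of Theorem 1

**Step 1: Accuracy of Schedule A.** Here $V=\infty$, so every epoch is calm. Suppose inductively that

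$$\mathbb E\|c_r-x^*\|^2\le20D^2.\tag{22}$$

This holds for $r=0$. It implies $\mathbb EU(c_r)\le\mathbb Ef(c_r)-f^*\le10LD^2=\Gamma_0$. By (14), epoch $j$ of the chain then starts from a point $y$ with $\mathbb EU(y)\le\Gamma_j$.

Apply (15) to the last epoch, conditionally on the past, with $u=(1-\alpha_r)y_r+\alpha_rx^*$. Its expected error is at most $24k\Gamma_J\le\varepsilon/(2M)$. Note that

$$u-c_r=\alpha_r(x^*-a_r),\qquad u-x^+=\alpha_r(x^*-a_{r+1}).$$

Define $\Phi_0=\lambda D^2/2$, and for $r\ge1$,

$$\Phi_r=\frac{(r+1)^2}4\big(\mathbb Ef(y_r)-f^*\big)+\frac\lambda2\mathbb E\|a_r-x^*\|^2.$$

Bound $f(u)$ by convexity and divide by $\alpha_r^2$. Since $\alpha_0=1$ and $(1-\alpha_r)/\alpha_r^2\le(r+1)^2/4$, we obtain

$$\Phi_{r+1}+\frac\lambda{2\alpha_r^2}\mathbb E\|y_{r+1}-c_r\|^2\le\Phi_r+\frac{\varepsilon(r+2)^2}{8M}.$$

By summation, the left side is at most

$$\frac{\lambda D^2}2+\frac{\varepsilon(M+1)^2}8\le\frac{5\lambda D^2}2.\tag{23}$$

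Thus, in root mean square, $\|a_{r+1}-x^*\|\le\sqrt5D$ and $\|y_{r+1}-c_r\|\le\sqrt5\alpha_rD$. In the same norm,

$$\|y_{r+1}-x^*\|\le(1-\alpha_r)\|y_r-x^*\|+2\sqrt5\alpha_rD,$$

so $\|y_{r+1}-x^*\|\le2\sqrt5D$ by induction. This proves (22) for $r+1$. Finally, (23) gives

$$\mathbb Ef(y_M)-f^*\le\frac{2\lambda D^2}{(M+1)^2}+\frac\varepsilon2\le\varepsilon.$$

**Step 2: Cost of Schedule A.** All levels satisfy $\Gamma_j\ge\varepsilon/(96kM)$. Conditions (10) therefore hold as soon as

$$N\ge Ck^3\Big(1+\frac L\lambda+\frac{\sigma^2M}{n\lambda\varepsilon}\Big).$$

Since $N=2^{k-1}$, the smallest admissible $k$ is logarithmic. Hence $N$ is $\widetilde O$ of the bracket, and $J=\widetilde O(1)$. Applying Lemma 3 to all $M(J+1)$ epochs bounds the expected number of rounds by

$$\widetilde O\left(\frac{LD^2}{\varepsilon M}+\frac{\sigma^2D^2}{n\varepsilon^2}+\frac M\delta+\frac1\delta\sqrt{\frac{\ell D^2}{n\varepsilon}}\right).$$

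The choice of $M$ gives (8).

**Step 3: Accuracy of Schedule B.** Let $U_j$ be the optimality gap of $f+\frac{\lambda_j}2\|\cdot-x_{\rm in}\|^2$. Comparison with $x^*$ shows that the minimizer of this function lies within distance $D$ of $x_{\rm in}$. Consequently,

$$U_{j+1}(x)\le U_j(x)+\frac{\lambda_j-\lambda_{j+1}}2D^2=U_j(x)+\frac52\gamma\Gamma_j.$$

Let $y^{(j)}$ be the point after $j$ epochs, and let $\mathcal A_j$ be the event that these epochs are all calm. Initially $U_0(x_{\rm in})\le\Gamma_0$. By (14) and induction,

$$\mathbb E\big[U_{j+1}(y^{(j+1)})\mathbf 1_{\mathcal A_{j+1}}\big]\le(1-10\gamma)\Gamma_j+\frac52\gamma\Gamma_j\le\Gamma_{j+1}.$$

An epoch that is not calm has $H_\tau>V$. By (13) and Markov's inequality,

$$\mathbb P(\mathcal A_j\setminus\mathcal A_{j+1})\le\frac{3\Gamma_j}{36J\Gamma_j}=\frac1{12J}.$$

Hence $\mathbb P(\mathcal A_J)\ge11/12$. Since $f(x)-f^*\le U_J(x)+\Gamma_J/2$,

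$$\mathbb E\big[(f(\hat x)-f^*)\mathbf 1_{\mathcal A_J}\big]\le\frac32\Gamma_J\le\frac\varepsilon{12}.$$

The probability that $\mathcal A_J$ holds and the error exceeds $\varepsilon$ is therefore at most $1/12$.

**Step 4: Cost of Schedule B.** Every epoch has $\Gamma_j\ge\varepsilon/18$ and $\Lambda=96L_2D\sqrt{kJ}/N$. Also, $J=O(k\log(18LD^2/\varepsilon))$. The three conditions in (10) follow from

$$N\ge Ck\sqrt{\frac{LD^2}\varepsilon},\qquad N\ge Ck^2\frac{\sigma^2D^2}{n\varepsilon^2},\qquad N^2\ge Ck^{5/2}\sqrt J\,\frac{L_2D^3}\varepsilon.$$

The smallest admissible depth thus gives $J=\widetilde O(1)$ and

$$N=\widetilde O\left(\sqrt{\frac{LD^2+L_2D^3}\varepsilon}+\frac{\sigma^2D^2}{n\varepsilon^2}\right).$$

Apply Lemma 3 to epoch $j$ with $\mathcal A=\mathcal A_j$, and sum over $j$. The total number of rounds, multiplied by $\mathbf 1_{\mathcal A_J}$, has expectation bounded by (9). It exceeds twelve times that bound with probability at most $1/12$. Adding the three failure probabilities gives $1/4$, which proves part (b). ∎
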